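# WHY CAN A ZERO BE DELETED? A ONE-COMPARISON PROOF OF EXACT STATE COMPRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coordinate that stays at zero can be left out of a computation. We show that the checkpoint-to-execution reduction for gated low-rank training (Anonymous, 2027, Theorem 2) is an instance of this fact. After one rotation, the state to be removed consists of a single scalar and a list of zeros. Moving any of those zeros would raise the model that a trial minimizes, so they never move. The full run is therefore already a run of the same solver on a smaller problem. One comparison covers factors and gates, in accepted and rejected trials alike. The proof uses no energy estimate, contraction property or optimality condition for the gate update. It gives the whole theorem without the assumption that accepted inverse steps are at least the anchor weight.

## 1 INTRODUCTION

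A deleted slot can still matter to the optimizer. Its gate is zero, but its factors occupy part of a shared ball and contribute to the objective. Anonymous (2027), hereafter *the source*, proves that one number records all of this influence for as long as a certificate keeps the gate at zero.

The source's proof follows a full run and a reduced run side by side. It derives radial identities for the factors and treats the gates through the derivative of their proximal objective. It then inducts over trials and blocks, matching the two states while a segment invariant and an energy bound keep the certificate in force. We know of no other proof of the theorem.

**Two kinds of zero, one argument.** Point a coordinate axis along the anchor residual of the removed factors. The other coordinates of that residual are then zero, like the removed gates, and both kinds of zero persist for the same reason. This is a statement about the full run alone. The reduced equations are what remains when the zeros are no longer written down.

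**Contributions.** We give a self-contained proof of the source's main theorem, including rejected trials, early stopping and earlier releases, with one hypothesis fewer. Its two corollaries follow. The theorem, the reduced equations and the idea of a virtual scalar coordinate belong to the source. The comparison is adapted from the classical proof of the representer theorem (Section 5).

## 2 THE REFERENCE RUN

**Slots and objective.** Each adapted layer has the form

$$W=W_0+sB\,\mathrm{Diag}(\gamma)A. \tag{1}$$

Slot $j$ consists of the gate $\gamma_j$, column $j$ of $B$ and row $j$ of $A$. Collect the factors of all layers in $\Theta$ and put $x=(\Theta,\gamma)$. Starting from a feasible point, training minimizes

$$F(x)=\mathcal L(x)+\frac\mu2\|\Theta-\Theta_w\|^2+\psi(\gamma)+\lambda^\top\gamma,\qquad \|\Theta-\Theta_w\|\le R,\quad \gamma\in[0,1]^n. \tag{2}$$

The loss $\mathcal L$ is a differentiable function of the adapted matrices, $\mu>0$ and $\lambda\ge0$. The differentiable term $\psi$ is zero in the source's basic model. It accommodates the source's MCP/cost variant, where $\partial_{\gamma_j}\psi=\beta c_j$ at $\gamma_j=0$. Write $f=F-\lambda^\top\gamma$.

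**One model for both blocks.** A trial has a center $x$, an inverse step $M>0$ and an active block, which is either all factors or all gates. Its candidate $x^+$ minimizes

$$
\begin{aligned}
Q(x')&=\langle\nabla F(x),x'-x\rangle+M D(x',x),\\
D(x',x)&=\tfrac12\|\Theta'-\Theta\|^2+\sum_jD_h(\gamma'_j,\gamma_j)
\end{aligned}\tag{3}
$$

over feasible $x'$ that agree with $x$ outside the active block. Here $D_h(z,t)=h(z)-h(t)-h'(t)(z-t)$. For gates, this is the source's proximal update. For factors, completing the square gives its projection of $\Theta-\nabla_\Theta f/M$ onto the ball.

Put $d=x^+-x$ and $D=D(x^+,x)$. For fixed $0<\nu<1$ and $a_{\rm sl}\ge0$, the candidate becomes the new center if and only if

$$f^+\le f+\langle\nabla f,d\rangle+(1-\nu)MD+a_{\rm sl}\max(1,|f|). \tag{4}$$

Otherwise the center stays and $M$ grows. Time is measured in accepted blocks. "Through $K$" refers to all trials up to the acceptance of block $K$, or up to an earlier stop.

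**Assumption 1 (Exact execution).** *Arithmetic is exact. The kernel $h$ is strictly convex and differentiable on $[0,1]$, with finite one-sided derivatives at the ends. Scales, anchors, data and tie rules do not change. The controller, which sets inverse steps, phases, counters and stopping, reads only its own state and quantities reconstructible from the reduced state and trials of Section 3. In particular, it does not read derivatives with respect to removed gates.*

Strict convexity makes each candidate unique and gives $D_h(z,0)>0$ for $z>0$. The source also requires $M\ge\mu$ in accepted factor trials. We do not.

## 3 WHAT A ROTATION LEAVES TO DELETE

Let $C$ be the slots to remove and $S$ the others. Write $\Theta=(u,v)$ and $\Theta_w=(a,b)$, where $v$ holds the factors of $C$. When $\gamma_C=0$, the matrices (1) do not depend on $v$, so

$$f=\bar f(u,\gamma_S)+\frac\mu2\zeta,\qquad \zeta=\|v-b\|^2. \tag{5}$$

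**The reduced run.** Its variables are $u$, $\gamma_S$, $\zeta$ and the controller state. With $g_u=\nabla_u\bar f$, a factor trial computes

$$
\begin{gathered}
c_M=1-\mu/M,\qquad p=u-g_u/M,\qquad \eta=\min\Bigl\{1,\frac{R}{\sqrt{\|p-a\|^2+c_M^2\zeta}}\Bigr\},\\
\rho=\eta c_M,\qquad u^+=a+\eta(p-a),\qquad \zeta^+=\rho^2\zeta,
\end{gathered}\tag{6}
$$

where $\eta=1$ if the denominator vanishes. It evaluates the test (4) using

$$
\begin{gathered}
f=\bar f(u,\gamma_S)+\tfrac\mu2\zeta,\qquad f^+=\bar f(u^+,\gamma_S)+\tfrac\mu2\zeta^+,\\
2D=\|u^+-u\|^2+(\rho-1)^2\zeta,\qquad \langle\nabla f,d\rangle=\langle g_u,u^+-u\rangle+\mu(\rho-1)\zeta.
\end{gathered}\tag{7}
$$

These are the source's Eqs. (6)–(7), used so far only as definitions. A gate trial applies (3)–(4) to the gates in $S$, with $f$ given by (5) and with $u,\zeta$ fixed. The complete objective is $f+\lambda_S^\top\gamma_S$.

**The certificate hypothesis.** Suppose $\gamma_C=0$ at block count $k_0$, and let $K=k_0+H$. Consider the gate trials through $K$ that the reference run reaches with $\gamma_C$ having stayed zero since $k_0$. The source's theorem assumes bounds $-\partial_{\gamma_j}\mathcal L\le G_j\le\lambda_j$ at their centers, for $j\in C$. In the MCP/cost variant the threshold is $\lambda_j+\beta c_j$. In both cases,

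$$\partial_{\gamma_j}F\ge0\quad\text{at each such center, for every } j\in C. \tag{8}$$

We call $C$ *licensed from $k_0$ through $K$* when (8) holds. Nothing else about the certificate is used.

**Theorem 2 (Checkpoint-to-execution reduction).** *Under Assumption 1, let $C$ be licensed from $k_0$ through $K$, and let the licenses of all previously released sets also cover $K$. At $k_0$, delete the slots of $C$ and their anchors, and add their squared anchor residuals to $\zeta$, which is zero before the first release. In every trial through $K$, accepted or rejected, the reduced and reference runs have the same retained candidate, complete objectives, decision and controller transition. The stored $\zeta$ remains the squared anchor residual of all removed factors in the reference run. If either run stops early, both stop together.*

*Proof.* First suppose that $C$ is nonempty and nothing was released before. Choose orthonormal coordinates $(r,y)$ for $v-b$, with $r$ scalar, so that the checkpoint has $r=\sqrt\zeta$ and $y=0$. Call $y$ and $\gamma_C$ the *idle* coordinates.

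*Idle coordinates vanish in every reference candidate.* Suppose they have vanished so far. At the current center, (5) gives $\nabla_yF=\mu y=0$. Hence the idle coordinates of $x'$ enter $Q(x')$ only through

$$\frac M2\|y'\|^2+\sum_{j\in C}\bigl[\gamma'_j\,\partial_{\gamma_j}F(x)+MD_h(\gamma'_j,0)\bigr]. \tag{9}$$

Each product $\gamma'_j\,\partial_{\gamma_j}F(x)$ is zero in a factor trial and nonnegative in a gate trial, by (8). So (9) is positive unless $y'=0$ and $\gamma'_C=0$. Setting these coordinates to zero keeps $x'$ in the ball and the box, and changes neither the inactive block nor any other term of $Q$. They therefore vanish at the minimizer, and the claim follows by induction on trials.

*Leave them out.* All centers and candidates now lie in $\{y=0,\ \gamma_C=0\}$. Restricting to this set changes neither the minimizers of (3) nor any term of (4). The reference run is thus the same method applied to

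$$f=\bar f(u,\gamma_S)+\frac\mu2r^2,\qquad \|u-a\|^2+r^2\le R^2. \tag{10}$$

With $\zeta=r^2$, its gate trials are the reduced gate trials. Its factor gradient is $(g_u,\mu r)$, so a gradient step has anchor residual $(p-a,c_Mr)$, which projection multiplies by $\eta$. This gives (6), with $r^+=\rho r$, and substituting $d=(u^+-u,(\rho-1)r)$ gives (7). By Assumption 1, the reference values of $(u,\gamma_S,r^2)$ and the controller state therefore obey the recursion that defines the reduced run, including its stopping rule. They also have the same initial values, which proves the theorem for a first release.

*Earlier releases.* The claim about idle coordinates concerns only the reference run, so it applies to each licensed set in order of issuance. Each set's gates stay zero through $K$, and thus satisfy the inequality in (8) at every gate center from its issuance on. The union of these sets is therefore licensed from $k_0$. By induction on the number of releases, the stored state is correct at $k_0$. Adding the new squared residuals gives the $\zeta$ of the union, to which the first case applies. □

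**Corollary 3 (The radius is exactly the information needed).** *Take two checkpoints with the same retained variables, configuration and controller state, each licensed for the same horizon. Their observations, including the current complete objective, agree over that horizon if and only if their values of $\zeta$ agree.*

Equal values give the same reduced run. Unequal values give different objectives, by (5).

**Corollary 4 (Any release schedule gives the same run).** *In the setting of Theorem 2, the slots of $C$ may instead be released in any groups, at any accepted-block boundaries from $k_0$ until $K$, each group adding its current squared residuals to $\zeta$. Common retained candidates, complete objectives, decisions and controller states through $K$ do not depend on the schedule.*

Since $\gamma_C$ stays zero in the reference run, (8) holds at every gate center from $k_0$ through $K$. Every subset of $C$ is therefore licensed from every later boundary. Apply Theorem 2 at each release.

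## 4 OBTAINING A LICENSE AT THE CHECKPOINT

Theorem 2 takes a passing certificate as its hypothesis, as it does in the source, and its proof is complete. To construct a certificate, one also needs a computable region containing the future centers. For completeness we derive the source's region, following its argument. Only here does $M\ge\mu$ play a role.

**Proposition 5 (The source's certificate region).** *Suppose also that $F\ge0$ on the feasible set and that accepted factor trials have $M\ge\mu$. Let $v_0,F_0$ be the checkpoint values and put $\Lambda=\max(1,\sum_j\lambda_j)$. While $\gamma_C$ has stayed zero, every center within $H$ accepted blocks satisfies*

$$v=b+t(v_0-b)\ \text{ for some }t\in[0,1],\qquad F\le(1+a_{\rm sl})^H(F_0+\Lambda)-\Lambda. \tag{11}$$

*Proof.* Our treatment of factor trials did not use (8), and gate trials do not move factors. So $y$ stays zero, and each accepted factor trial multiplies $r$ by $\rho=\eta(1-\mu/M)\in[0,1]$. This proves the first assertion.

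Adding $\lambda^\top\gamma^+$ to (4) and using $Q(x^+)\le Q(x)=0$ gives $F^+\le F+a_{\rm sl}\max(1,|f|)$. Since $\max(1,|f|)\le F+\Lambda$, we have $F^++\Lambda\le(1+a_{\rm sl})(F+\Lambda)$. Iterate at most $H$ times. □

Any bound on $-\partial_{\gamma_j}\mathcal L$ over the feasible points satisfying $\gamma_C=0$ and (11) can thus serve as $G_j$. The source's regression, cross-entropy, directional and joint bounds are estimates on this region, with previously released slots included in $C$. They can be used in Theorem 2 unchanged.

## 5 WHAT THE SIMPLER PROOF BUYS

The source's proof is already short. The gain is that fewer facts have to be established and carried along the run (Table 1).

| Task | Source (Appendices A and B) | This proof |
|---|---|---|
| Remove factor directions | Vector identities from the projection formula | Comparison (9) |
| Keep removed gates at zero | Monotonicity and endpoint sign of the prox derivative | The same comparison |
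| Carry through the induction | Matched states of two runs, zero gates, segment and energy bound | Idle coordinates of one run are zero |
| Obtain (6)–(7) | Norms and inner products of the vector update | The original step with one scalar coordinate |
| Restrict accepted factor steps | $M\ge\mu$ | Any $M>0$ |

Table 1: The ingredients of the two proofs of the main theorem.

**Where the savings come from.** The rotation merges the factor and gate arguments and identifies the reduced run as an instance of the original solver. Separating the use of a certificate from its construction removes the segment, the energy bound and the step restriction from the theorem. Those three are still needed to build the source's explicit certificates. The substitution after (10) is the scalar form of the source's calculation, and it remains because the theorem names those formulas.

**No projection formula is needed for the deletion.** The argument up to (10) uses only that the idle terms separate in $Q$ and that zeroing them preserves feasibility. It therefore holds unchanged if the retained factors have a fixed positive definite preconditioner or an additional closed convex constraint. A licensed set can then still be replaced by the single coordinate $r$, although the step need no longer have the closed form (6).

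**Related arguments and conclusion.** The closest work is the source. It introduces the virtual coordinate $r=\sqrt\zeta$ and observes, after proving its theorem, that this coordinate accounts for the radial identities. We make that observation the basis of the proof.

Discarding an orthogonal component to improve a minimizer is the standard proof of the representer theorem (Kimeldorf & Wahba, 1971; Schölkopf et al., 2001), including versions with a norm constraint (Dinuzzo & Schölkopf, 2012). Comparing a point with its projection also underlies the invariance criterion of Brézis (1973) for convex gradient flows. In learning, Ziyin (2024) shows that mirror symmetries give subspaces that gradient descent cannot leave, and Ganev et al. (2021) compress radial networks by orthogonal changes of basis. None of these results is invoked above. Our step is to apply the comparison to the rotated factors and the certified gates together, after which exact compression amounts to omitting coordinates that are always zero.

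## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

All proofs appear in the main text and concern exact real arithmetic. No experiments were run, and no claim is made about floating-point execution.
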